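# Interior Point Switches in Controlled Linear Programs: An Exact Speedup Bound and Exponentially Many Discretizations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Björklund, Nilsson, Svensson, and Vorobyov proposed solving controlled linear programs by attractive switches between mixed strategies. They asked whether such interior point algorithms have an advantage over discrete ones, and whether they can make exponentially many discretization steps. We answer both questions for bounded instances with nonnegative coefficients.

With $n$ controlled variables, any $T$ interior point steps from a pure strategy, with no discretization in between, can be matched by at most $2nT$ single switches of pure strategies. The bound $2nT$ is attained for all $n$ and $T$. We also construct an instance with $0/1$ coefficients, $2^n$ pure strategies, and a unique stable strategy, in which every improvement sequence from the worst pure strategy to the optimum has at least $2^n-1$ steps, with or without mixing.

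Exponentially many discretization steps can occur already for constraints $x\le y+w$ and $x\le 0$, if zero-weight cycles are present. With one additional coefficient $2$ they can be unavoidable: from a suitable initial strategy the optimum is reachable, but every run reaching it discretizes at least $2^{(n-3)/2}$ times.

## 1 Introduction

In a controlled linear program [4] every constraint bounds one variable from above by an affine function with nonnegative coefficients. Some variables belong to a controller, who keeps one constraint for each of them and wants the solution of the resulting linear program to be large. A *discrete* algorithm repeatedly replaces a selected constraint by one that is more generous at the current optimum. An *interior point* algorithm, in the sense of [4, 15], may also select convex combinations of constraints. A small example shows what this may be good for.

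**Mixing Two Constraints.** Let $z\le 2$ and $z\le y$ be compulsory, and let the controller choose between $y\le 1+\delta$ and $y\le 2z-1+\delta$, for a small $\delta>0$. The first option can be used only while $z\le 1+\delta$, and the second only once $z\ge 1-\delta$. Their average $y\le z+\delta$ can be used for every $z$. One mixture thus does the work of two pure selections.

How far does this effect go? Can one mixed strategy replace exponentially many pure ones? If not, how many can it replace? Is there always a short way to the optimum through the interior? Mixing also has a cost. An algorithm that stops at a mixed strategy has to *discretize* it, after which new switches may become attractive. How often can this happen?

The first open problem of [4, Section 13] asks about the advantage of interior point schemes and about exponentially many discretizations. Its authors hope that the latter do not occur in the restricted cases of the problem. We obtain the following answers, for bounded instances with $n$ controlled variables.

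1. From a pure strategy, $T$ interior point steps are matched by at most $2nT$ single discrete switches (Section 3). So a lower bound that holds for all discrete policies also holds, divided by $2n$, for all interior point policies up to their first discretization.

2. The bound is exact for all $n$ and $T$. Discrete algorithms that switch many variables at once may still need $2nT-n+1$ steps (Section 4).

3. There is an instance with $0/1$ coefficients and two options per controlled variable, in which stability implies optimality and the discrete steps form a single path through all $2^n$ pure strategies. Interior point steps do not shorten this path. Even a continuous curve of admissible mixed strategies joining its ends must pass close to every pure strategy (Section 5).

4. In the three cases of [4, Section 7] a run discretizes at most once. If zero-weight cycles are admitted in the univariate non-discounted case, a run may discretize exponentially often. With nonnegative integer coefficients, *every* run from a suitable start to the optimum may have to do so (Section 6).

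The third result limits the subexponential bound stated in [4, Section 11.2.1]. That bound cannot hold for an algorithm moving by attractive switches if one only assumes that stability implies optimality in the given instance. The bounds of [4] for games are not affected. Our results count steps of switching algorithms and need no complexity assumptions.

Controlled linear programs were developed further in [5]. Discrete switching is essentially the max-strategy iteration of Gawlitza and Seidl [10]; see [14] for a recent account. The well known exponential lower bounds for games and Markov decision processes, such as [6, 7, 8], concern particular switching policies. This is inevitable in discounted games, where a short improvement sequence always exists. The closest predecessor of Section 5 that we know is due to Gawlitza and Monniaux [9]. They force exponentially many strategy improvements when a choice ranges over the exponentially many paths of a succinctly given control flow graph. Their strategies are pure, whereas we allow mixing and list two options per variable explicitly.

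For linear programming, Allamigeon, Dadush, Loho, Natura, and Végh [2] showed that a suitable interior point method is not much worse than the shadow vertex simplex method. Section 3 proves a comparison in the opposite direction for controlled programs, and shares with [2] the idea of viewing a run as a polygonal path. The analyses in [1, 3, 11, 13] concern methods for a fixed linear program or complementarity problem, and do not cover switching between mixed strategies.

**Notations, Conventions.** Inequalities and maxima of vectors are taken componentwise. The constant term of a constraint is called its *weight*, and is not counted among its *coefficients*. We use fractional weights for convenience. Multiplying all weights by a positive number only rescales the solutions.

## 2 Strategies, Steps, and Runs

In an *instance*, each variable $x_i$ has a finite nonempty list of constraints $x_i\le f_i^j(\mathbf x)$, where the $f_i^j$ are affine with nonnegative coefficients. There are $n$ *controlled* variables, whose constraints are called *options*. All other constraints are *compulsory*. In [4] the two kinds of variables alternate. This can be arranged by inserting copies of variables, each with a single constraint. Such copies never offer a switch, and we do not count them.

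A *strategy* $\lambda$ gives every controlled variable $x_i$ a probability distribution $\lambda_i$ on its options. It is *pure* if each $\lambda_i$ is concentrated on one option. For controlled $x_i$ put

$$F_i^\lambda=\sum_j\lambda_i^j f_i^j,\qquad F_i=\max_j f_i^j,$$

and for uncontrolled $x_i$ put $F_i^\lambda=F_i=\min_j f_i^j$. Both maps are monotone, and $F^\lambda$ is concave. Define

$$S(\lambda)=\{\mathbf x:\mathbf x\le F^\lambda(\mathbf x)\},\qquad R=\{\mathbf x:\mathbf x\le F(\mathbf x)\}.$$

Then $S(\lambda)$ is a convex polyhedron contained in $R$, and $R$ is the union of the $S(\sigma)$ over pure $\sigma$. A strategy is *admissible* if $S(\lambda)\neq\emptyset$.

**Proviso.** All instances are *bounded*, meaning that every coordinate is bounded from above on $R$. The retreats of [4, Section 3.2] are one way to ensure this. □

By monotonicity, $S(\lambda)$ is closed under maxima. Hence, for admissible $\lambda$, a maximizer of $\sum_i x_i$ over $S(\lambda)$ is its greatest element. We denote it by $\mathrm{val}(\lambda)$. The map $F^\lambda$ sends $S(\lambda)$ into itself, so

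$$\mathrm{val}(\lambda)=F^\lambda(\mathrm{val}(\lambda)).\tag{1}$$

A strategy is *optimal* if its value is the greatest element of $R$.

**Definition 2.1** *Let $\lambda$ be admissible and $\mathbf a=\mathrm{val}(\lambda)$.*

- *Replacing $\lambda_i$ by $\lambda'_i$ is an* attractive switch *if $F_i^{\lambda'}(\mathbf a)>a_i$. The strategy $\lambda$ is* stable *if it has no attractive switch, that is, if $\mathbf a=F(\mathbf a)$.*
- *An* interior point step *$\lambda\to\lambda'$ makes attractive switches in a nonempty set of variables. It is a* discrete step *if both strategies are pure, and a* single switch *if in addition only one variable changes.*
- *If $\lambda$ is stable and not pure, a* discretization step *replaces each $\lambda_i$ by an option in its support.*

*A* run *is a sequence of interior point steps and discretization steps.* □

These are the operations of [4, Sections 3–6]. We recall their basic property.

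**Lemma 2.2** *If a step of any kind leads from $\lambda$ to $\lambda'$, then $\mathrm{val}(\lambda)\in S(\lambda')$, and so $\mathrm{val}(\lambda')\ge\mathrm{val}(\lambda)$. The inequality is strict in every variable that makes an attractive switch.*

**Proof.** Let $\mathbf a=\mathrm{val}(\lambda)$. An attractive switch relaxes a constraint at $\mathbf a$. If $\lambda$ is stable, no option of $x_i$ exceeds $a_i$ at $\mathbf a$, so by (1) all options in the support of $\lambda_i$ equal $a_i$ there. This gives $\mathbf a\in S(\lambda')$ in both cases. For an attractive switch in $x_i$, (1) yields $\mathrm{val}(\lambda')_i\ge F_i^{\lambda'}(\mathbf a)>a_i$. □

Several of our instances have a distinguished variable $z$. We write $I(\lambda)$ for the set of values of $z$ on $S(\lambda)$. By convexity it is an interval, and we denote its right end by $z(\lambda)$. Lemma 2.2 shows that for every step from $\lambda$ to $\lambda'$,

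$$[z(\lambda),z(\lambda')]\subseteq I(\lambda').\tag{2}$$

## 3 Simulating Interior Point Switches

**Theorem 3.1** *Let $\lambda^0\to\lambda^1\to\dots\to\lambda^T$ be interior point steps in a bounded instance with $n$ controlled variables, where $\lambda^0$ is pure. Then at most $2nT$ single switches lead from $\lambda^0$ to a pure strategy $\sigma$ with $\mathrm{val}(\sigma)\ge\mathrm{val}(\lambda^T)$.*

The values of the $\lambda^t$ are the corners of a polygonal path in $R$, which we want to follow with pure strategies. Ties are an obstacle, because a switch has to be strictly attractive. We therefore first move the path so that every variable that has ever been switched keeps some slack. A related use of concavity and strict improvement underlies the correctness proof of max-strategy iteration in [10].

Assume $T\ge1$. Let $\mathbf a^t=\mathrm{val}(\lambda^t)$, and let $K_t$ be the set of indices of the variables switched during the first $t$ steps. Say that $\mathbf x$ is *$t$-slack* if $\mathbf x\in S(\lambda^t)$ and $x_i<F_i^{\lambda^t}(\mathbf x)$ for all $i\in K_t$.

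**Lemma 3.2** *There are points $\mathbf a^0=\mathbf b^0\le\mathbf b^1\le\dots\le\mathbf b^T=\mathbf a^T$ such that, for $1\le t\le T$, the point $\mathbf b^{t-1}$ is $t$-slack and $\mathbf b^t\in S(\lambda^t)$.*

**Proof.** The point $\mathbf b^0=\mathbf a^0$ is $1$-slack by attractiveness. Suppose that $\mathbf b^{t-1}$ is $t$-slack. In particular, $\mathbf b^{t-1}\le\mathbf a^t$. If $t=T$, take $\mathbf b^T=\mathbf a^T$. Otherwise put

$$\mathbf b^t=(1-\varepsilon)\mathbf a^t+\varepsilon\mathbf b^{t-1},\qquad 0<\varepsilon<1.$$

Then $\mathbf b^t\ge\mathbf b^{t-1}$, and $\mathbf b^t$ is $t$-slack by concavity. If $x_i$ is switched in step $t+1$, then $F_i^{\lambda^{t+1}}(\mathbf a^t)>a_i^t$, and for small $\varepsilon$ the same strict inequality holds at $\mathbf b^t$. For all other variables $F_i^{\lambda^{t+1}}=F_i^{\lambda^t}$. Thus $\mathbf b^t$ is $(t+1)$-slack. □

**Lemma 3.3** *Let $\tau$ be an admissible pure strategy that agrees with $\lambda^0$ outside $K_t$ and has $\mathrm{val}(\tau)\ge\mathbf b^{t-1}$. Then at most $2|K_t|$ single switches, all within $K_t$, lead from $\tau$ to a strategy of value at least $\mathbf b^t$.*

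**Proof.** Put $\mathbf b(s)=(1-s)\mathbf b^{t-1}+s\mathbf b^t$ for $s\in[0,1]$. This point is nondecreasing in $s$, and by concavity it is $t$-slack for $s<1$.

We first show that two options per variable suffice along this segment. Fix $i\in K_t$ and consider the affine functions

$$g_j(s)=f_i^j(\mathbf b(s))-b_i(s).$$

For each $s\in[0,1)$ one of them is positive, since their $\lambda_i^t$-average is. Among the options with $g_j(0)>0$, let $A$ be one for which the interval $[0,s_A)=\{s\in[0,1):g_A(s)>0\}$ is longest. If $s_A<1$, choose $B$ with $g_B(s_A)>0$. The choice of $A$ forces $g_B(0)\le0$. Hence $g_B$ is increasing, and is positive on $[s_A,1)$. Define the *guide* $j_i(s)$ to be $A$ for $s<s_A$ and $B$ for $s_A\le s<1$. Then

$$f_i^{j_i(s)}(\mathbf b(s))>b_i(s)\qquad(0\le s<1).\tag{3}$$

We now describe the switches. Let $\tau$ be the current strategy, let $\mathbf x=\mathrm{val}(\tau)$, and let $s\in[0,1]$ be largest with $\mathbf b(s)\le\mathbf x$. If $s=1$, we stop. Otherwise we claim that $x_i=b_i(s)$ for some $i\in K_t$.

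Suppose not. For a small $\varepsilon>0$, the point $\mathbf y=\max(\mathbf x,\mathbf b(s+\varepsilon))$ then agrees with $\mathbf x$ on $K_t$. So $y_i=F_i^\tau(\mathbf x)\le F_i^\tau(\mathbf y)$ for $i\in K_t$. For $i\notin K_t$ we have $F_i^\tau=F_i^{\lambda^t}$. Both $\mathbf x$ and $\mathbf b(s+\varepsilon)$ satisfy the constraints of such a variable, hence so does their maximum. It follows that $\mathbf y\in S(\tau)$ and $\mathbf b(s+\varepsilon)\le\mathbf y\le\mathbf x$, against the choice of $s$.

Take $i\in K_t$ with $x_i=b_i(s)$, and let $j=j_i(s)$. By monotonicity and (3),

$$f_i^j(\mathbf x)\ge f_i^j(\mathbf b(s))>b_i(s)=x_i.$$

So the switch of $x_i$ to its guide is attractive. Make it and repeat.

By Lemma 2.2 the parameter $s$ never decreases. Each switch replaces an option by the current guide, and the guide of a variable changes at most once. Therefore each variable is switched at most twice. □

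Theorem 3.1 follows by applying Lemma 3.3 for $t=1,\dots,T$, since $K_1\subseteq\dots\subseteq K_T$.

## 4 The Factor 2n Is Exact

**Theorem 4.1** *For all $n,T\ge1$ there are a bounded instance with $n$ controlled variables and one uncontrolled variable $z$, and an admissible pure strategy $\sigma^0$, such that:*

1. *$T$ interior point steps from $\sigma^0$ raise $z$ to its optimal value;*
2. *every sequence of discrete steps from $\sigma^0$ that does so makes $2nT$ switches in total, and has at least $2nT-n+1$ steps.*

*Each right-hand side contains at most one variable.*

**Proof.** Let

$$h=\frac1{2n+2},\qquad c_i=ih\quad(1\le i\le n),\qquad \eta=\frac h4,\qquad\delta=\eta^2.$$

Put $\varphi_s(z)=2sz-s^2$ and $\varphi=\max(\varphi_1,\dots,\varphi_T)$. Since $\varphi_{s+1}-\varphi_s=2(z-s-\frac12)$, we have $\varphi=\varphi_s$ on $[s-\frac12,s+\frac12]$. The compulsory constraints are

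$$z\le T+\tfrac12,\qquad z\le\frac{y_i+s^2+\delta}{2s}\quad(1\le i\le n,\ 1\le s\le T).$$

The second group says that $\varphi(z)\le y_i+\delta$ for every $i$. The options of the controlled variable $y_i$ have the right-hand sides $O,P_{i,1},Q_{i,1},\dots,P_{i,T},Q_{i,T}$, listed by increasing positive slope:

$$\begin{aligned}
O(z)&=\varphi_1(z)-(z-\tfrac12),\\
P_{i,s}(z)&=\varphi_s(z)-\eta\,(z-s-c_i),\\
Q_{i,s}(z)&=\varphi_s(z)+(z-s-c_i)=\varphi_{s+1}(z)-(z-s-1+c_i).
\end{aligned}$$

The instance is clearly bounded. The *expiry* of a line $\ell$ is the largest $z$ with $\ell(z)+\delta\ge\varphi(z)$, and is infinite if there are arbitrarily large such $z$. If an admissible strategy gives $y_i$ the right-hand side $\ell_i$, then in its value $z$ is the minimum of $T+\frac12$ and the expiries of the $\ell_i$, and $y_i=\ell_i(z)$. Let $\sigma^0$ select $O$ everywhere. It is admissible, with $z(\sigma^0)=\frac12+\delta$.

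*Interior point steps.* Mixing $P_{i,s}$ and $Q_{i,s}$ in the proportion $1:\eta$ gives the line $\varphi_s$. In step $s$ we switch every $y_i$ to this mixture. The first step is attractive, since $\varphi_1>O$ at $\frac12+\delta$. For $s<T$ the line $\varphi_s$ expires at $s+\frac12+\frac\delta2$, where $\varphi_{s+1}>\varphi_s$. So the next step is attractive too. After step $T$ we have $z=T+\frac12$.

*Discrete steps.* The last option $Q_{i,T}$ never expires. To every other option we assign a *station*, and we compute its expiry and its *crossing*, the point where it meets the next option in the list.

| option | station | crossing | expiry |
|---|---|---|---|
| $O$ | $\frac12$ | $\frac12-\frac{\eta(1/2+c_i)}{1-\eta}$ | $\frac12+\delta$ |
| $P_{i,s}$ | $s+c_i$ | $s+c_i$ | $s+c_i+\eta$ |
| $Q_{i,s}$, $s<T$ | $s+1-c_i$ | $s+1-c_i-\frac{2\eta c_i}{1-\eta}$ | $s+1-c_i+\delta$ |

An option with station $\pi$ has its crossing in $[\pi-2\eta,\pi]$ and its expiry in $(\pi,\pi+\eta]$. The next option is larger exactly to the right of the crossing. Stations are multiples of $h=4\eta$, are less than $T+\frac12$, and increase along each list. Apart from the common station $\frac12$ there are $n(2T-1)$ stations, all distinct.

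Consider an admissible pure strategy in which some option in use has a station, and let $\pi$ be the least such station. Call the strategy *regular* if every option that precedes an option in use, in the same list, has station at most $\pi$. The strategy $\sigma^0$ is regular.

In a regular strategy, $z\in(\pi,\pi+\eta]$ is the expiry of the options in use with station $\pi$. Let $y_i$ use $\ell$. All earlier options have crossings less than $z$, so they are not attractive. Every option with a station above $\pi$ has its crossing at or beyond $\pi+2\eta>z$. So $y_i$ has no attractive switch unless $\ell$ has station $\pi$.

Let $\ell$ have station $\pi$. Its successor is attractive. We check that its second successor $\ell''$, if there is one, is not.

- If $\ell=P_{i,s}$, then $\ell''=P_{i,s+1}$ and
$$\ell''(z)-\varphi(z)=2(c_i+\eta-\tfrac12)+\eta(1-\eta)\le-2h+3\eta.$$
- If $\ell$ immediately precedes $P_{i,s}$, then $\ell''=Q_{i,s}$ and
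$$\ell''(z)-\varphi(z)=z-s-c_i\le-2h+\delta.$$

In both cases $\ell''(z)<\varphi(z)-\delta=\ell(z)$. The options after $\ell''$ are smaller still at $z$.

So a discrete step can only advance variables at the least station, each by one option. This preserves regularity until all variables use their last options, and only then is $z=T+\frac12$. Each variable advances $2T$ times. Leaving the station $\frac12$ takes at least one step, and each of the other $n(2T-1)$ stations takes a step of its own. □

## 5 An Instance with No Shortcuts

### 5.1 Folding Blocks

The following gadget iterates the tent map. This is a familiar way to produce exponentially many linear pieces [16], and it yields the same ordering of the vertices of a cube as the Klee–Minty example [12]. The tent map is not monotone, so we represent its value as the difference of two monotone quantities.

Let $k\ge1$ and $d_j=2^{k-2-j}$. A *$k$-block with input $\zeta$* has the compulsory constraints $u_0\le\zeta-d_0$ and $v_0\le d_0$, and for $j=1,\dots,k$ the constraints

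$$\text{optional: }\begin{cases}u_j\le u_{j-1}-d_j,\\ u_j\le v_{j-1}-d_j,\end{cases}\qquad\text{compulsory: }\begin{cases}v_j\le u_{j-1}+d_j,\\ v_j\le v_{j-1}+d_j.\end{cases}$$

We call the controlled variables $u_1,\dots,u_k$ *gates*. The *exact values* $\bar u_j(\zeta)$ and $\bar v_j(\zeta)$ are obtained by giving each variable, in order, the value of its best option or of its tightest compulsory constraint. They are nondecreasing in $\zeta$, and they bound from above every solution of the block under every strategy. By induction,

$$\bar u_j=\frac{\zeta+r_j}2,\qquad\bar v_j=\frac{\zeta-r_j}2,\qquad\text{where}\quad r_0=\zeta-2^{k-1},\quad r_j=|r_{j-1}|-2^{k-1-j}.\tag{4}$$

Let $Z_j$ be the set of odd multiples of $2^{k-j}$ in $(0,2^k)$. The sets $Z_1,\dots,Z_k$ partition $\{1,\dots,2^k-1\}$. Another induction shows that

$$|r_{j-1}(\zeta)|=\mathrm{dist}(\zeta,Z_j),\tag{5}$$

and that $r_{j-1}$ changes sign at each point of $Z_j$. In particular,

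$$r_k(\zeta)=\tfrac12-\mathrm{dist}(\zeta,2\mathbb Z)\ \text{ on }[0,2^k],\qquad r_k(\zeta)>0\ \text{ for }\zeta\le0.\tag{6}$$

Say that the first option of gate $j$ is *correct at $\zeta$* if $r_{j-1}(\zeta)\ge0$, and that the second is if $r_{j-1}(\zeta)\le0$. If a selection uses only correct options, the exact values solve the block.

For $0\le t<2^k$, let $\gamma_t$ be the selection that is correct on $[t,t+1]$. Then $\gamma_{t-1}$ and $\gamma_t$ differ exactly in the gate $j$ with $t\in Z_j$. Let $t<t'$, and take the least $j$ such that $Z_j$ meets $(t,t']$. It meets this interval only once, so $\gamma_t$ and $\gamma_{t'}$ differ in gate $j$. Thus $\gamma_0,\dots,\gamma_{2^k-1}$ lists all selections. It is the reflected Gray code.

**Lemma 5.1** *Consider a solution of a block under a strategy that gives probability $\mu_j$ to an option of gate $j$ that is not correct at $\zeta$. Then*

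$$\mu_j\cdot\mathrm{dist}(\zeta,Z_j)\le\zeta-u_k-v_k.$$

**Proof.** Replacing $u_{j-1}$ and $v_{j-1}$ by their exact values in the constraint of gate $j$ gives $u_j\le\bar u_j-\mu_j|r_{j-1}|$. Since $v_j\le\bar v_j$, equation (4) gives $u_j+v_j\le\zeta-\mu_j|r_{j-1}|$. For every $l\ge1$,

$$u_l+v_l\le\max(u_{l-1},v_{l-1})+\min(u_{l-1},v_{l-1})=u_{l-1}+v_{l-1}.$$

Hence $u_k+v_k\le u_j+v_j$, and the claim follows from (5). □

### 5.2 The Gray Code Instance

Fix $0<\delta<\frac14$. The instance $G_n$ consists of an $n$-block with input $z$ and the compulsory constraints

$$z\le u_n+v_n+\delta,\qquad z\le2^n.$$

It is bounded, all its coefficients are $0$ or $1$, and only one right-hand side contains two variables. For $\delta=\frac18$ the weights scale to integers of $O(n)$ bits. We identify strategies with points of the cube $[0,1]^n$.

**Theorem 5.2** *In $G_n$ all pure strategies $\gamma_0,\dots,\gamma_{2^n-1}$ are admissible, and the following hold.*

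1. *The only stable strategy, pure or mixed, is $\gamma_{2^n-1}$. It is optimal.*
2. *For $t<2^n-1$ there is exactly one discrete step from $\gamma_t$, and it leads to $\gamma_{t+1}$.*
3. *Every run from $\gamma_t$ to an optimal strategy has at least $2^n-1-t$ steps.*
4. *Every continuous curve of admissible strategies from $\gamma_0$ to $\gamma_{2^n-1}$ comes within $\ell_\infty$-distance $2\delta$ of every vertex of the cube.*

**Proof.** By Lemma 5.1, if $z\in I(\lambda)$, then the probability $\mu_j$ of an incorrect option satisfies

$$\mu_j\cdot\mathrm{dist}(z,Z_j)\le\delta\qquad(1\le j\le n).\tag{7}$$

The exact values show that $[t,t+1]\subseteq I(\gamma_t)$. If $t<2^n-1$, we may keep the exact values for the input $t+1$ and raise $z$ to $t+1+\delta$. Slightly larger values of $z$ violate (7) in the gate with $t+1\in Z_j$. Likewise, for $t\ge1$, values slightly below $t-\delta$ violate (7). As $I(\gamma_t)$ is an interval,

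$$z(\gamma_t)=t+1+\delta\quad(t<2^n-1),\qquad I(\gamma_t)\subseteq[t-\delta,\infty)\quad(t\ge1).\tag{8}$$

*Part 1.* At a fixed point of $F$ the block has its exact values. Hence $z=\min(z+\delta,2^n)$, that is, $z=2^n$. This point is the greatest element of $R$, and it is the value of $\gamma_{2^n-1}$. No gate has a tie there, so no other strategy has this value.

*Part 2.* By Part 1 there is a discrete step from $\gamma_t$, say to $\gamma_{t'}$ with $t'\ne t$. By (2) we have $t+1+\delta\in I(\gamma_{t'})$. Now (8) leaves only $t'=t+1$.

*Part 3.* Suppose that $I(\lambda)$ contains $m+\frac12$, where $m$ is an integer with $0\le m<2^n$. By (7), $\lambda$ gives probability at least $1-2\delta>\frac12$ to every option of $\gamma_m$. So $I(\lambda)$ contains at most one point of this form. By (2), the intervals of the strategies after $\gamma_t$ in the run cover $[z(\gamma_t),2^n]$, which contains $2^n-1-t$ such points.

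*Part 4.* For $1\le m<2^n$, let $N_m$ be the closed $2\delta$-neighborhood of the edge $[\gamma_{m-1},\gamma_m]$. Given an admissible $\lambda$, pick $z\in I(\lambda)$ and a nearest point $m$ of $\{1,\dots,2^n-1\}$. In each gate $j$ with $m\notin Z_j$, the common option of $\gamma_{m-1}$ and $\gamma_m$ is correct at $z$, and $\mathrm{dist}(z,Z_j)\ge\frac12$. So $\lambda\in N_m$ by (7).

Disjoint edges of the cube are at distance $1>4\delta$. Hence $N_m$ and $N_{m'}$ are disjoint when $|m-m'|\ge2$. By connectedness, the curve meets $N_m\cap N_{m+1}$ for each $1\le m\le 2^n-2$. Consecutive edges have different directions, so all points of this intersection are within $2\delta$ of $\gamma_m$. □

Random choices and backtracking do not help. If an algorithm starts at $\gamma_0$ and obtains each new strategy by attractive switches from some earlier one, its final strategy is still joined to $\gamma_0$ by a run. Part 4 applies even to methods that ignore attractiveness, provided they move continuously through admissible strategies.

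## 6 Discretization

Theorem 3.1 does not cover discretization steps. They can take an algorithm past a stable strategy that is not optimal, which a discrete algorithm cannot do. We now count them. Such steps arise from ties, and the results concern instances as given, with no perturbation of the weights.

### 6.1 Discounted Cases and the Case without Zero-Weight Cycles

We begin with the cases of [4, Section 7], where the hope expressed in [4] is justified. A constraint $x\le y+w$ is viewed as an edge of weight $w$ from $x$ to $y$.

**Proposition 6.1** *Suppose that the coefficients of each right-hand side sum to less than $1$, or that all constraints have the form $x\le y+w$ or $x\le w$ and no cycle has weight zero. Then every run has at most one discretization step.*

**Proof.** It suffices to show that every fixed point $\mathbf x$ of $F$ is the greatest element of $R$. A discretization then leaves the value unchanged and produces a pure stable strategy.

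Suppose that $\mathbf y\in R$ and $D=\max_i(y_i-x_i)>0$, and let $U$ be the set of indices attaining $D$. For $i\in U$ choose a right-hand side $f$ of $x_i$ that is largest at $\mathbf y$ if the variable is controlled, and smallest at $\mathbf x$ otherwise. Then $y_i\le f(\mathbf y)$ and $x_i\ge f(\mathbf x)$, so $f(\mathbf y)-f(\mathbf x)\ge D$.

In the first case this is impossible. In the second case it forces $f$ to be an edge of some weight $w$ to an index $i'\in U$, with $x_i=x_{i'}+w$. Following these edges we find a cycle of weight zero. □

### 6.2 Univariate Case with Zero-Weight Cycles

The assumption about cycles cannot be dropped. As in [7, 8], we make the algorithm count in binary. In our counter each increment is a discretization step.

**Theorem 6.2** *For every $k\ge1$ there is a bounded instance with $3k+1$ variables and $O(k^2)$ constraints, of the forms $x\le y+w$ and $x\le0$, in which some run makes $2^k-1$ discretization steps before it first reaches an optimal strategy. Each of these steps chooses between two pure strategies, and the other choice would end the run at a strategy that is not optimal.*

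**Proof.** There is a sink $h_k\le0$. For $0\le j<k$ there are controlled variables $h_j$ and $b_j$, and an uncontrolled variable $g_j$ with the constraints

$$g_j\le h_j,\qquad g_j\le b_j+2^j.$$

The options of $b_j$ are $b_j\le h_i$, for $j<i\le k$. The options of $h_j$ are

$$\begin{array}{lll}
\textit{loop}:&h_j\le g_j,&\\
\textit{follow}(i):&h_j\le h_i-\frac23&(j<i\le k),\\
\textit{carry}:&h_j\le h_0-2^j+\frac23&(\text{only for }j\ge1).
\end{array}$$

*The strategies.* Let $0\le X<2^k$ have binary digits $X_0,\dots,X_{k-1}$. Write $B_j=\sum_{i>j}X_i2^i$. Let $p(j)$ be the least $i>j$ with $X_i=1$, or $k$ if there is none. If $X<2^k-1$, let $m$ be the least index with $X_m=0$. Fix any $\theta\in(0,1)$. The strategy $\lambda^X$ selects:

- $b_j\le h_{p(j)}$ for each $b_j$;
- *loop* for $h_j$ if $X_j=1$;
- *follow*$(p(j))$ for $h_j$ if $X_j=0$ and $j\ne m$;
- for $h_m$, *loop* with probability $\theta$ and its *exit* with probability $1-\theta$. The exit is *carry* if $m\ge1$, and *follow*$(p(0))$ if $m=0$.

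We claim that the value $\mathbf x^X$ of $\lambda^X$ is given by

$$h_k=0,\qquad b_j=B_j,\qquad g_j=h_j=\begin{cases}B_j+2^j&\text{if }X_j=1,\\ B_j-\frac13&\text{if }j=m\ge1,\\ B_j-\frac23&\text{otherwise.}\end{cases}\tag{9}$$

To check feasibility, note that $h_{p(j)}=B_j$, and that for $m\ge1$ we have $h_0=X=B_m+2^m-1$. Conversely, consider any solution. Downward induction on $j$ gives $b_j\le B_j$ for all $j$, and $h_j\le B_j+2^j$ whenever $X_j=1$. This bounds the variables that use *follow*. Since $g_m\le h_m$, the mixed constraint of $h_m$ implies its exit constraint, which gives the bound on $h_m$. Finally $g_j\le h_j$. This proves (9).

*Stability.* At $\mathbf x^X$ we have $h_i\le B_j$ for all $i>j$. So no option of $b_j$ and no *follow* option is attractive. The *loop* options are tight. Since $h_0\le X$, the option *carry* of $h_j$ is worth at most

$$B_j+(X_j-1)2^j+(X\bmod2^j)+\tfrac23.$$

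If $X_j=1$, this is at most $B_j+2^j-\frac13$. If $X_j=0$ and $j\neq m$, then $X\bmod2^j\le2^j-2$, so it is at most $B_j-\frac43$. For $j=m\ge 1$ the option is tight. Hence $\mathbf x^X$ is a fixed point of $F$.

*Optimality and boundedness.* Let $\mathbf x^*=\mathbf x^{2^k-1}$. Suppose that $\mathbf y\in R$ exceeds $\mathbf x^*$ in some coordinate, and let $U$ be the set of variables with the largest excess. As in Proposition 6.1, a controlled variable in $U$ has an option that is tight at $\mathbf x^*$ and leads into $U$. For $h_j$ the only tight option is *loop*, so $h_j\in U$ implies $g_j\in U$. The constraint $g_j\le b_j+2^j$ is tight, so $g_j\in U$ implies $b_j\in U$. Finally, $b_j\in U$ implies $h_i\in U$ for some $i>j$. We arrive at $h_k\in U$, which contradicts $h_k\le 0$. So $\mathbf x^*$ is the greatest element of $R$.

*The increment.* Let $X<2^k-1$. Discretizing $h_m$ to its exit leaves the value (9) unchanged, and so ends the run at a strategy that is not optimal. Discretizing it to *loop* gives a pure strategy $\sigma^X$. Its value has $h_m=g_m=B_m+2^m=X+1$. All other coordinates are unchanged, because no other variable has a selected or compulsory constraint that mentions $h_m$ or $g_m$.

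Suppose $m\ge1$. Then $\lambda^{X+1}$ differs from $\sigma^X$ exactly in the variables $b_j$ and $h_j$ with $j<m$, all of which currently have values at most $X$. The new option of $b_j$ is worth $h_m=X+1$, and *follow*$(m)$ is worth $X+\frac13$. The new mixture of $h_0$ averages *follow*$(m)$ with the tight option *loop*. So all these switches are attractive.

Suppose $m=0$. If $X+1=2^k-1$, then $\sigma^X=\lambda^{X+1}$. Otherwise let $m'\ge1$ be the position of the lowest zero digit of $X+1$. The two strategies differ only in $h_{m'}$. Its value is $B_{m'}-\frac23$, its *loop* is tight, and its *carry* is now worth $B_{m'}-\frac13$. So the switch to the mixture is attractive.

Thus $\lambda^0,\sigma^0,\lambda^1,\sigma^1,\dots$ is a run that ends in $\lambda^{2^k-1}$, with one discretization step for each $X<2^k-1$. □

The discretizations in this run are the natural ones. They maximize the value, and for $\theta>\frac12$ they pick the most probable option. For $\theta=1-4^{-k}$, randomized rounding makes all of them with probability at least $1-2^{-k}$. If a pure initial strategy is wanted, one starts at $\sigma^0$ and loses one step.

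### 6.3 Nonnegative Integer Coefficients

Theorem 6.2 exhibits one bad run. In the class studied in [4, Section 8], all runs to the optimum can be bad.

**Theorem 6.3** *For every $k\ge1$ there are a bounded instance with $2k+1$ controlled variables and $O(k)$ constraints, and an admissible pure strategy $\sigma^0$, such that:*

1. *every run from $\sigma^0$ to an optimal strategy has at least $2^{k-1}$ discretization steps;*
2. *some run from $\sigma^0$ reaches an optimal strategy with exactly $2^{k-1}$ discretization steps.*

*One constraint has the form $x\le2y$, and all others have the form $x\le y+w$ or $x\le w$.*

**Proof.** Take a $k$-block with input $z$ and variables $u_j,v_j$, and a second $k$-block with input $z-\frac12$ and variables $u_j',v_j'$. Add the compulsory constraints $z\le2^k$ and $z\le2y$, where $y$ is controlled and has three options:

$$(+)\ \ y\le u_k,\qquad(*)\ \ y\le u'_k+\tfrac14,\qquad(-)\ \ y\le v_k.$$

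Write $r(z)=r_k(z)$ and $r'(z)=r_k(z-\frac12)$. By (4), at the exact values the three options are worth $(z+\rho(z))/2$, where the *gain* $\rho$ is $r$, $r'$, and $-r$, respectively. The gain of a mixture is the corresponding average. Since exact values are upper bounds, the gain of the choice at $y$ is nonnegative throughout $I(\lambda)$.

Let $N=2^{k-1}$. By (6), within $(-\infty,2^k]$ the three gains are nonnegative exactly on the intervals

$$J_t^+=[2t-\tfrac12,\,2t+\tfrac12],\qquad J_t^*=[2t,\,2t+1],\qquad J_t^-=[2t+\tfrac12,\,2t+\tfrac32],$$

respectively, for $0\le t\le N$. Here $J_0^+$ and $J_0^*$ are extended to $-\infty$, and all intervals are cut off at $2^k$. Each gain is positive in the interior of its intervals.

The greatest element of $R$ has $z=2^k$ and exact values in both blocks, and there the option $(+)$ is best. In particular, the instance is bounded. Let $\sigma^0$ select $\gamma_0$ in both blocks and $(*)$ at $y$. The exact values at $z=\frac34$ show that $\frac34\in I(\sigma^0)$.

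*Part 1.* For an admissible pure strategy $\sigma$, the interval $I(\sigma)$ lies in exactly one of the intervals belonging to its option at $y$. Call the index $t$ of that interval the *level* of $\sigma$. The level of $\sigma^0$ is $0$.

Discrete steps preserve the level. Indeed, intervals of different levels meet only at the points $2t-\frac12$, which are shared by $J_{t-1}^-$ and $J_t^+$. By (2), a discrete step changing the level would switch $y$ between $(-)$ and $(+)$ while $z$ is at such a point. There $r(z)=0$, so the new option is worth at most $z/2\le y$. It is not attractive.

By Theorem 3.1, any sequence of interior point steps from a pure strategy of level $t$ therefore keeps $z\le2t+\frac32$. By (2), a discretization step after such a sequence gives a pure strategy of level at most $t+1$. Hence a run with fewer than $N$ discretization steps keeps $z\le2N-\frac12<2^k$.

*Part 2.* To *settle* a strategy means to keep its choice at $y$, with gain $\rho$, and to make attractive pure switches in the gates as long as there are any. This terminates by Lemma 2.2. At the end both blocks have their exact values, so

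$$z=\min(2^k,\,z+\rho(z)).$$

By (2), $z$ stays in one interval of nonnegative gain throughout. We only use the gains $r$, $r'$, and $-r/2$. For each of them, if $z$ starts to the right of the left end of its interval, then settling brings it to the right end.

Settling $\sigma^0$ gives $z=1$. Suppose, inductively, that we have a settled strategy using $(*)$, with $z=2t+1$ and $t<N$. We continue as follows.

- Here $r=-\frac12$ and $r'=0$. Switch $y$ to the mixture of $(-)$ and $(+)$ with probabilities $\frac34$ and $\frac14$. Its gain $-r/2$ is positive, so the switch is attractive. Settling brings $z$ to the right end $2t+\frac32$ of $J_t^-$.

- Now $r=0$ and $r'=-\frac12$, so the strategy is stable. Discretize $y$ to $(+)$. The gates of the first block are correct at $2t+\frac32$, hence also at $2t+\frac74$. The exact values of the first block at $z=2t+\frac74$, the old values of the second block, and $y=\bar u_k(z)$ form a solution. So $z$ has left the left end of $J_{t+1}^+$, and settling brings it to the right end.

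- If $t+1=N$, this end is $2^k$ and the strategy is optimal. Otherwise it is $2t+\frac52$, where $r=0$ and $r'=\frac12$. The switch of $y$ to $(*)$ is attractive, and settling gives $z=2t+3$.

The run makes one discretization step for each $t=0,\dots,N-1$. □

## 7 Conclusions

Between discretizations, mixing saves at most a factor of $2n$ in the number of steps, and this factor is attained. Discretization is a real addition to discrete switching: in the instance of Theorem 6.3 it reaches an optimum that no discrete sequence from $\sigma^0$ can reach. It may, however, be needed exponentially often. The following questions remain.

1. The instance of Theorem 4.1 gives each variable $2T+1$ options. What is the exact speedup when the number of options per variable is fixed?

2. Theorem 6.3 forces about $2^{n/2}$ discretization steps with $n$ controlled variables. Can one force $\Omega(2^n)$ of them with a bounded number of options per variable?

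3. The run of Theorem 6.2 uses a switching policy tailored to the instance. For constraints $x\le y+w$ and $x\le w$, is there a natural policy that uses mixing to escape from stable strategies and needs only polynomially many discretizations?

4. Our lower bounds for all policies use a constraint whose coefficients sum to more than $1$, and they do not apply to games. How many steps do particular policies with mixed strategies take on discounted games?
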